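# The Minimax Regret of Online Regression with Linear Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito et al. (AISTATS 2018) studied online least-squares regression in which the learner sees only $k$ linear measurements, of its own choice, of each $d$-dimensional feature vector. They obtained $O(\sqrt{dT/k})$ regret over $T$ rounds against regressors of constant norm. We determine how far this bound can be improved. For features in the unit ball, labels in $[-1,1]$, an oblivious adversary, and regressors of norm at most $D\ge1$, we find the minimax regret up to absolute constants for all $3\le k\le d$ and all $T$. It is dimension-free for short horizons and has order $\min\{T,D\sqrt{dT/k}\}$ in an intermediate window. For long horizons it is the smaller of $T$ and

$$\frac{d^3}{k^2}\log\Big(1+\frac{D\sqrt k}{d}\Big)+\frac{d^2}{k}\log\Big(e+\frac{kD^2T}{d^3}\Big).$$

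Thus compression multiplies the cost of a long horizon by $d/k$, but multiplies the cost of a large regressor by $(d/k)^2$. The lower bound holds for every $k\ge1$ and allows arbitrary predictions. Its main ingredient is a matrix Hardy inequality that limits how quickly adaptive measurements can avoid a hidden noise subspace.

## 1 Introduction

**Motivation** A sensing device often reports a few linear functionals of a signal, and its operator may choose these functionals in the light of earlier readings. Ito et al. [14] modelled prediction from such readings as an online regression problem. For $k\ge2$ measurements per round and regressors of norm at most $D$, their analysis gives regret $O(D^2\sqrt{dT/k})$. Their lower bound concerns a finite family of observation functions and a nonlinear hypothesis, so it does not apply to linear measurements.

There is reason to hope for much more. With fully observed features, the regret is logarithmic in both $T$ and $D$ [20]. A regressor has only $d$ parameters, and $d/k$ compressed examples contain as many numbers as one complete example. One might therefore expect the full-information guarantees to survive with an extra factor $d/k$. We show that this is true for the dependence on $T$ and false for the dependence on $D$.

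**Contributions** Assume that features have norm at most 1, labels lie in $[-1,1]$, the sequence is fixed in advance, and $D\ge1$. Put

$$T_1=\frac{d^3}{kD^2},\qquad T_2=\frac{d^3}{k^2},\qquad a=\frac{D\sqrt k}{d},$$

and define

$$\Phi=\begin{cases}\Phi_1:=D\sqrt T+(D^4T^2/k)^{1/3}&\text{if }T\le T_1,\\[2pt] \Phi_2:=D\sqrt{dT/k}&\text{if }T_1<T\le T_2,\\[2pt] \Phi_3:=\dfrac{d^3}{k^2}\log(1+a)+\dfrac{d^2}{k}\log\Big(e+\dfrac T{T_1}\Big)&\text{if }T>\max\{T_1,T_2\}.\end{cases}\tag{1}$$

Our main result, Theorem 5, is a lower bound of $\Omega(\min\{T,\Phi\})$ for all $d\ge2$ and $1\le k\le d$. Theorem 1 matches it in polynomial time for all $k\ge3$. No logarithmic factors are hidden. We do not claim a matching upper bound for $k\in\{1,2\}$.

The formula answers three questions about the bound of [14].

- *When is it optimal?* With $D^2$ replaced by $D$, and capped at $T$, it is optimal throughout the window $T_1<T\le T_2$. This window is nonempty only if $D>\sqrt k$.
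- *How much can it be improved?* For $D=1$ and fixed $k\ge3$, the minimax regret is $\Theta(T^{2/3})$ up to $T=d^3$ and $\Theta(d^2\log(eT/d^3))$ afterwards. In this case $\sqrt{dT}$ is the right order only when $T=\Theta(d^3)$.
- *What prevents further improvement?* If $D\ge d/\sqrt k$, every algorithm has linear regret for all horizons up to $(d^3/k^2)\log(1+a)$. For fixed $k$, this is cubic in the number of parameters of the regressor.

The hard instance adds strong noise along a hidden subspace of dimension about $d/2$. A measurement is informative only if it nearly avoids this subspace. Learning the regressor requires informative measurements in $\Omega(d)$ directions, and we bound the rate at which any adaptive strategy can find them.

**Related work** Lower bounds are known when the learner reads individual coordinates. Hazan and Koren [13] proved one for attribute-efficient ridge regression, and Cao et al. [4] recently proved one for online sparse linear regression. These do not constrain a learner that can use arbitrary linear maps. For complete observations, see Vovk [20], Gaillard et al. [8] and Shamir [18]. Our contribution concerns $k\ll d$.

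With bandit feedback, Suggala et al. [19] obtain regret of order $\sqrt T$ for linear regression, up to logarithms and other problem parameters. Multi-point feedback gives logarithmic regret for strongly convex losses [1], but regression losses have rank-one Hessians.

The quantity $d^3/k^2$ appears in the work of Azizyan et al. [2] on estimating a whole covariance matrix from independent random projections. Our lower bound allows adaptive projections, asks only for the prediction of one label, and captures the additional factor $\log(1+a)$. Lower bounds for learning hidden matrices adaptively are known in quantum tomography [5] and bandit PCA [3]. Rajaraman and Han [17] use hidden curvature to prove lower bounds for bandit convex optimization. Our argument starts from the integration by parts behind the van Trees inequality [9]. We obtain the $\log T$ term by repeating an instance at successive scales, a familiar device (see, e.g., [12]).

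Our algorithm is a variant of the online Newton step [11] with estimated curvature, as in [7, 19]. Its multiplicative matrix update resembles covariance adaptation in evolution strategies [10]. For short horizons we combine it with the random projections of compressed least squares [16, 15].

## 2 Problem setting

An adversary fixes $(x_t,y_t)_{t=1}^T$ with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $|y_t|\le1$. In round $t$, the learner chooses $B_t\in\mathbb R^{k\times d}$, receives $B_tx_t$, outputs any $\hat y_t\in\mathbb R$, and then receives $y_t$. The learner may randomize and knows $D$ and $T$. This is the observation family $\mathcal F^{(k)}_{\rm lin}$ of [14].

**Regret.** For $u\in\mathbb R^d$, let

$$R_T(u)=\sum_{t=1}^T\big[(\hat y_t-y_t)^2-(u^\top x_t-y_t)^2\big].$$

The minimax regret is

$$R^*=R^*(d,k,D,T)=\inf_{\text{learner}}\ \sup_{(x_t,y_t)}\ \sup_{\|u\|\le D}\mathbf E[R_T(u)].$$

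We always assume $D\ge1$. The definition also makes sense for $k>d$, which is convenient in proofs. Ito et al. instead compare with all of $\mathbb R^d$ and assume that a minimizer has bounded norm. Appendix C shows that the two conventions give the same order of regret when $D,T\ge2$.

We use three elementary properties.

- **(P1)** $R^*$ is nondecreasing in $d$, $D$ and $T$. For $d$ and $T$, pad with zeros.
- **(P2)** $R^*\ge1$. Take a unit vector $x_1$, a random sign $y_1$, and zeros afterwards.
- **(P3)** $R^*(d,k,cD,T)\le c^2R^*(d,k,D,T)$ for $c\ge1$. Divide the labels by $c$ and multiply the predictions by $c$.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\preceq$ is the positive semidefinite order. Logarithms are natural. Notation introduced in Sec. 3 or Sec. 4 is local to that section and its appendix.

## 3 Algorithm for $\mathcal F^{(k)}_{\rm lin}$

Throughout this section, $3\le k\le d$.

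### 3.1 Algorithm

One measurement evaluates the current regressor. The other $m=k-1$ are Gaussian probes, which update either the regressor or a curvature matrix. Given $\lambda>0$, set $n=d/m$, $\nu=\max\{\lambda,n\}$, $\kappa=1/3000$, and

$$h_0(s)=\min\{1,\sqrt{\nu s}\},\qquad h(s)=\min\{h_0(s),n^2s\}.$$

Both functions are concave, nondecreasing, and zero at zero.

**Algorithm 1.** Set $w_1=0$ and $H_1=\lambda I$. For $t=1,\dots,T$:

1. Let $A_t=\lambda I+H_t$. Toss a fair coin, and let $P=A_t$ on heads and $P=H_t$ on tails. Draw $Z\in\mathbb R^{d\times m}$ with independent $N(0,1)$ entries.
2. Measure $w_t^\top x_t$ and $Z^\top P^{-1/2}x_t$. Output the point $\hat y_t$ of $[-1,1]$ closest to $w_t^\top x_t$.
3. Receive $y_t$. With the convention $0/0=1$, compute
$$r_t=\hat y_t-y_t,\qquad\theta_t=\frac{r_t}{w_t^\top x_t-y_t},\qquad z=\theta_tZ^\top P^{-1/2}x_t,\qquad s=\frac{\|z\|^2}m.$$
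4. On heads, set $H_{t+1}=H_t$ and
$$w_{t+1}=w_t-\frac{2r_t}{m}\,\mathbf 1\{ns\le1\}\,A_t^{-1/2}Zz.$$
5. On tails, set $w_{t+1}=w_t$ and $H_{t+1}=H_t^{1/2}(I+M)H_t^{1/2}$, where
$$M=\frac{\kappa h(s)}{nd}(qq^\top-I),\qquad q=\frac{Zz}{\|z\|}.$$
If $z=0$, use $M=0$.

Since $M\succeq-I/2$, the matrices $H_t$ remain positive definite. Since $\hat y_t$ lies between $w_t^\top x_t$ and $y_t$, we have $\theta_t\in[0,1]$. Also $|r_t|\le2$.

### 3.2 Regret bound of Algorithm 1

**Theorem 1.** *For $3\le k\le d$, $D\ge1$ and $T\ge1$,*
$$R^*\lesssim\min\{T,\Phi_1,\Phi_2,\Phi_3\}.$$
*With suitable values of $\lambda$, Algorithm 1 attains $O(\Phi_2)$ and $O(\Phi_3)$, and it attains $O(\Phi_1)$ after a random projection of the features.*

Define

$$\bar x_t=\theta_tx_t,\qquad\ell_t=\bar x_t^\top A_t^{-1}\bar x_t,\qquad\sigma_t=\bar x_t^\top H_t^{-1}\bar x_t.$$

These quantities and $r_t$ do not depend on the coin or the probes of round $t$. Write $\mathbf E_t$ for expectation given the earlier rounds.

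Suppose $v=P^{-1/2}\bar x_t\ne0$, and put $\hat v=v/\|v\|$. The components of $Z$ along $v$ and orthogonal to $v$ are independent. Hence

$$s=\|v\|^2X,\qquad Zz/\|z\|=\sqrt{mX}\,\hat v+g,\tag{2}$$

where $mX\sim\chi^2_m$ and $g$ is an independent standard Gaussian vector in $v^\perp$. Because $m\ge2$, we have $\mathbf EX=1$ and $\mathbf EX^j\le j!$.

**Lemma 2.** *Condition on the earlier rounds and on tails. If $\sigma_t>0$, then $\mathbf EM=\gamma\hat v\hat v^\top$ for a number $\gamma$, and*
$$\frac{\kappa h(\sigma_t)}{4n^2}\le\gamma\le2\kappa\sigma_t,\qquad\mathbf E\operatorname{tr}M^2\le\frac{46\kappa^2h(\sigma_t)^2}{n^2}.$$

The calculation is in Appendix A. Averaging over the coin gives

$$\mathbf E_tH_{t+1}\preceq H_t+\kappa\bar x_t\bar x_t^\top.\tag{3}$$

**Lemma 3.** *For every $u$, and without any bound on $\|x_t\|$,*
$$\mathbf ER_T(u)\le2\lambda\|u\|^2+40\,\mathbf E\sum_{t=1}^T\min\{1,n\ell_t\}.$$

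*Proof.* Let $W_t=(w_t-u)^\top A_t(w_t-u)$ and $\delta=(w_t-u)^\top\bar x_t$. Then $r_t-\delta=\theta_t(u^\top x_t-y_t)$. The regret in round $t$ is therefore at most $r_t^2-(r_t-\delta)^2=2r_t\delta-\delta^2$.

Put $\omega=\min\{1,n\ell_t\}$ and $\eta=\mathbf E[X\mathbf 1\{n\ell_tX\le1\}]$. Then $0\le1-\eta\le\min\{1,2n\ell_t\}$, so $(1-\eta)^2\le2\omega$. By (2), the expected change of $W_t$ given heads is

$$-4\eta r_t\delta+4r_t^2\,\mathbf E\Big[\mathbf 1\{n\ell_tX\le1\}\,\ell_tX\Big(X+\frac{d-1}m\Big)\Big].$$

Since $X+(d-1)/m\le n(X+1)$, the last expectation is at most $\min\{2,3n\ell_t\}\le3\omega$. By (3), tails contributes at most $\kappa\delta^2\le\delta^2/2$ to $\mathbf E_t[W_{t+1}-W_t]$. Thus the regret in round $t$ plus $\mathbf E_t[W_{t+1}-W_t]$ is at most

$$2(1-\eta)r_t\delta-\frac{\delta^2}2+6r_t^2\omega\le2(1-\eta)^2r_t^2+6r_t^2\omega\le40\omega.$$

Sum over $t$, using $W_1=2\lambda\|u\|^2$ and $W_{T+1}\ge0$. □

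**Lemma 4.** *If $\|x_t\|\le1$ for all $t$, then*
$$\mathbf E\sum_{t=1}^T\min\{1,n\ell_t\}\lesssim\frac{n^3d}{\nu}\Big(2+\log\frac\nu\lambda\Big)+nd\log\Big(1+\frac T{\lambda d}\Big).$$

*Proof.* We have $\ell_t\le\min\{1/\lambda,\sigma_t\}$. So $\min\{1,n\ell_t\}$ is at most $n\sigma_t$ and also at most $(n/\nu)h_0(\sigma_t)^2$. Considering the two possible values of $h(\sigma_t)$ gives

$$\min\{1,n\ell_t\}\le\frac{h(\sigma_t)}n+\frac n\nu h(\sigma_t)h_0(\sigma_t).\tag{4}$$

We use one potential for each term. Rounds with $\sigma_t=0$ change neither potential.

First, $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Lemma 2 and $h\le1$ yield

$$\mathbf E_t\log\frac{\det H_{t+1}}{\det H_t}\ge\frac{\kappa h(\sigma_t)}{2n^2}\Big(\frac14-46\kappa\Big)\ge\frac{\kappa h(\sigma_t)}{10n^2}.$$

By (3), $\mathbf E\operatorname{tr}H_{T+1}\le\lambda d+T$. Concavity of $\log\det$ then gives

$$\mathbf E\sum_th(\sigma_t)\lesssim n^2d\log\Big(1+\frac T{\lambda d}\Big).\tag{5}$$

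Second, let $F(s)=\int_0^sh_0(x)\,dx/x$ and $\Psi_t=\operatorname{tr}F(H_t^{-1})\ge0$. The function $F$ is concave, so $S\mapsto\operatorname{tr}F(S)$ is concave on positive definite matrices, with gradient $F'(S)$. Also $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. On tails, therefore,

$$\Psi_{t+1}-\Psi_t\le\operatorname{tr}\big[h_0(H_t^{-1})\big((I+M)^{-1}-I\big)\big]\le-\operatorname{tr}[h_0(H_t^{-1})M]+2\operatorname{tr}M^2.$$

Since $\|\bar x_t\|\le1$, the eigenvalues of $H_t^{-1}$ below $\sigma_t/2$ contribute at most $\sigma_t/2$ to $\bar x_t^\top H_t^{-1}\bar x_t$. It follows that

$$\hat v^\top h_0(H_t^{-1})\hat v\ge\tfrac12h_0(\sigma_t/2)\ge\tfrac14h_0(\sigma_t).$$

Lemma 2 and $h\le h_0$ now give

$$\mathbf E_t[\Psi_t-\Psi_{t+1}]\ge\frac{\kappa h(\sigma_t)h_0(\sigma_t)}{2n^2}\Big(\frac1{16}-92\kappa\Big)\ge\frac{\kappa h(\sigma_t)h_0(\sigma_t)}{64n^2}.$$

Finally, $\Psi_1=d(2+\log(\nu/\lambda))$. Sum over $t$ and combine with (4) and (5). □

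*Proof of Theorem 1.* Always predicting zero gives regret at most $T$.

*The bound $\Phi_2$.* Lemma 3 implies

$$\mathbf ER_T(u)\le2\lambda\|u\|^2+\frac{40n}\lambda\sum_t\|x_t\|^2.\tag{6}$$

Take $\lambda=\sqrt{nT}/D$, and note that $d/k\le n\le2d/k$.

*The bound $\Phi_3$.* Put $b=D/\sqrt{nd}\le a$ and $\lambda=(1+n\min\{b,1\})/b^2$. Then

$$\lambda D^2=nd+n^2d\min\{b,1\},\qquad\frac T{\lambda d}\le\frac T{T_1}.$$

If $b\le1$, then $\nu=\lambda\ge n/b$. If $b>1$, then $\nu\ge n$ and $\nu/\lambda\le b^2$. In both cases the first term in Lemma 4 is $O(n^2d\log(1+b))$. Lemmas 3 and 4 give regret $O(\Phi_3)$.

*The bound $\Phi_1$.* Let $p=\max\{k,\lceil(kD^2T)^{1/3}\rceil\}$. Draw $Q\in\mathbb R^{p\times d}$ with independent $N(0,1/p)$ entries, and run Algorithm 1 in dimension $p$ on $Qx_t$. This still uses $k$ linear measurements of $x_t$.

The map $Q$ preserves squared norms in expectation. For $\|u\|\le D$, the product $(Qu)^\top Qx_t$ has mean $u^\top x_t$ and variance at most $2D^2/p$. Apply (6) with comparator $Qu$ and $\lambda=\sqrt{pT/m}/D$, and average over $Q$. This gives

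$$\mathbf ER_T(u)\le42D\sqrt{pT/m}+2D^2T/p\lesssim\Phi_1.\qquad\square$$

## 4 Regret lower bound for $\mathcal F^{(k)}_{\rm lin}$

**Theorem 5.** *For $d\ge2$, $1\le k\le d$, $D\ge1$ and $T\ge1$,*
$$R^*\gtrsim\min\{T,\Phi\},$$
*where $\Phi$ is defined in (1). Consequently, $R^*=\Theta(\min\{T,\Phi\})$ whenever $k\ge3$.*

Sec. 4.1 analyzes an unbounded Gaussian instance, and Sec. 4.2 converts it into a bounded one. Those two subsections allow any $d,k\ge1$. Sec. 4.3 repeats the instance at several scales, and Sec. 4.4 chooses the parameters.

### 4.1 A Gaussian instance with a hidden noise subspace

Fix $\epsilon\in(0,1]$ and $\tau\ge0$. Put $r=\lfloor d/2\rfloor$ and $\alpha=\epsilon/d$. Draw $\mu\sim N(0,\alpha I_d)$ and, independently, a matrix $G\in\mathbb R^{d\times r}$ with independent $N(0,1)$ entries. Let $\Sigma=I+\tau^2GG^\top$. Given $(\mu,G)$, generate independent examples by

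$$x_t=y_t(\mu+\xi_t),\qquad\xi_t\sim N(0,\Sigma),$$

where $y_t$ is a uniform sign independent of $\xi_t$. The comparator is $u=\Pi\mu/4$, where $\Pi$ projects onto the orthogonal complement of the columns of $G$.

**Proposition 6.** *The comparator satisfies $\mathbf E(u^\top x_t-y_t)^2\le1-\epsilon/8$. Every learner satisfies $\mathbf E(\hat y_t-y_t)^2\ge1-\epsilon/16$ for all $t\le T$, provided that either*

*(a) $T\le d^2/(16\epsilon\min\{k,d\})$, or*

*(b) $d\ge10k$ and $T\le2^{-11}(d^3/k^2)\log(1+k\tau^2/\epsilon)$.*

By conditioning on its random seed, we may assume that the learner is deterministic. By enlarging row spaces, we may also assume that each $B_t$ has $\min\{k,d\}$ orthonormal rows. Define

$$S_t=B_t\Sigma B_t^\top,\qquad N_t=\sum_{j\le t}B_j^\top S_j^{-1}B_j,\qquad\operatorname{eff}(N)=\operatorname{tr}[\alpha N(I+\alpha N)^{-1}].$$

The quantity $\operatorname{eff}(N_t)$ is an effective count of the directions in which $\mu$ has been learned.

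**Lemma 7.** *For $t\le T$, we have $\mathbf E(\hat y_t-y_t)^2\ge1-\alpha\,\mathbf E\operatorname{eff}(N_T)$.*

*Proof.* Condition on $G$ and on the observations of the first $t-1$ rounds. Each $B_j$ is determined by earlier observations, and $y_jB_jx_j=B_j\mu+B_j\xi_j$. The posterior of $\mu$ is therefore $N(\hat\mu,C)$ with $C=\alpha(I+\alpha N_{t-1})^{-1}$. Conditioning also on $y_t$ gives $x_t\sim N(y_t\hat\mu,\Sigma+C)$.

Even if all of $x_t$ is revealed, the best prediction is the conditional mean

$$f=\tanh\big(\hat\mu^\top(\Sigma+C)^{-1}x_t\big),$$

whose loss is $1-\mathbf E[y_tf]$. Put $\rho^2=\hat\mu^\top(\Sigma+C)^{-1}\hat\mu\le\|\hat\mu\|^2$. Since $\tanh$ is odd and 1-Lipschitz,

$$\mathbf E[y_tf]=\mathbf E_{g\sim N(0,1)}\tanh(\rho^2+\rho g)\le\rho^2.$$

Removing the conditioning, we obtain

$$\mathbf E\|\hat\mu\|^2=\epsilon-\mathbf E\operatorname{tr}C=\alpha\,\mathbf E\operatorname{eff}(N_{t-1})\le\alpha\,\mathbf E\operatorname{eff}(N_T).\qquad\square$$

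The next lemma is the central estimate. Its right-hand side does not depend on the noise strength $\tau$.

**Lemma 8.** *Suppose $r>k+1$ and $\tau>0$, and let $\beta=(k+1)\tau^2/r$. Every learner satisfies*
$$\mathbf E\log\det(I+\beta N_T)\le\frac{4k(k+1)T}{(r-k-1)^2}.$$

The proof, in Appendix B, follows the Fisher information matrix of the posterior of $G$. A Hardy inequality shows that a measurement can have small variance only in directions where this matrix is already large. Each round therefore increases the matrix by a small relative amount.

*Proof of Proposition 6.* Put $s=\|\Pi\mu\|^2$. Given $(\mu,G)$, the variable $y_tu^\top x_t$ has mean $s/4$ and variance $s/16$. The comparator's loss is thus $1-7s/16+s^2/16$. We have $\epsilon/2\le\mathbf Es\le1$ and $\mathbf Es^2\le3(\mathbf Es)^2\le3\mathbf Es$. The expected loss is therefore at most $1-\mathbf Es/4\le1-\epsilon/8$.

By Lemma 7, it remains to show that $\mathbf E\operatorname{eff}(N_T)\le d/16$. Under (a), this follows from $S_t\succeq I$, which gives $\operatorname{eff}(N_T)\le\alpha\operatorname{tr}N_T\le\alpha T\min\{k,d\}$.

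Under (b), concavity of the logarithm gives, for $x\ge0$,

$$\frac{\alpha x}{1+\alpha x}\le\min\{1,\alpha x\}\le\frac{\log(1+\beta x)}{\log(1+\beta/\alpha)}.$$

Moreover, $\beta/\alpha\ge k\tau^2/\epsilon$ and $r-k-1\ge d/4$. Sum over the eigenvalues of $N_T$ and apply Lemma 8:

$$\mathbf E\operatorname{eff}(N_T)\le\frac{128k^2T}{d^2\log(1+k\tau^2/\epsilon)}\le\frac d{16}.\qquad\square$$

### 4.2 Reduction to bounded features

**Lemma 9.** *Consider a random sequence of $N\le T$ examples with labels in $[-1,1]$, and a random vector $u$, such that every learner has $\mathbf ER_N(u)\ge R$. Suppose there are numbers $X,U>0$ with $XU\lesssim D$ such that, with probability at least $1-1/N$, we have $\max_t\|x_t\|\le X$ and $\|u\|\le U$. Then $R^*\gtrsim R$.*

*Proof.* Let $D'=\max\{1,XU\}$. Take a learner with worst-case regret $W\ge0$ for radius $D'$ and horizon $N$. We may assume that it is defined on all observations and predicts in $[-1,1]$. Run it on $(x_t/X,y_t)$.

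On the stated event, the sequence and the comparator $Xu$ are admissible, so the conditional expected regret is at most $W$. Off that event, the regret is at most $4N$. Hence $R\le W+4$. By (P2), $R^*(d,k,D',N)\ge R/5$. Now apply (P1) and (P3). □

We will use the standard Gaussian norm bounds [6]. Each of the inequalities $\|g\|\le\sqrt d+s$, for a standard Gaussian vector of dimension at most $d$, and $\|G\|_{\rm op}\le2\sqrt d+s$ fails with probability at most $e^{-s^2/2}$.

Write $\xi_t=g_t+\tau Gg_t'$ with independent standard Gaussian vectors $g_t,g_t'$, and let $L=1+(\log N)/d$. A union bound shows that, with probability at least $1-1/N$,

$$\|u\|^2\lesssim\epsilon L,\qquad\max_{t\le N}\|x_t\|^2\lesssim dL+\tau^2d^2L^2.\tag{7}$$

**Corollary 10.** *Let $T'\in[1,T]$ be real, $\epsilon\in(0,1]$ and $\tau\ge0$. Suppose that*
$$\epsilon(d+\tau^2d^2)\Big(1+\frac{\log T'}d\Big)^3\lesssim D^2\tag{8}$$
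*and that either*

*(a) $T'\lesssim d^2/(\epsilon\min\{k,d\})$, or*

*(b) $d\ge10k$ and $T'\lesssim(d^3/k^2)\log(1+k\tau^2/\epsilon)$.*

*Then $R^*\gtrsim\epsilon T'$.*

*Proof.* Take $N=\lfloor cT'\rfloor$, with a constant $c\le1$ small enough that Proposition 6 applies to horizon $N$. If $N=0$, use (P2). Otherwise the expected regret is at least $\epsilon N/16\gtrsim\epsilon T'$, and (7) and (8) allow us to apply Lemma 9. □

### 4.3 Repetition at several scales

**Lemma 11.** *If $d\ge2$, $1\le k\le d$ and $T\ge T_1$, then*
$$R^*\gtrsim\min\{T,\Lambda\},\qquad\text{where }\Lambda=\frac{d^2}k\log\Big(e+\frac T{T_1}\Big).$$

*Proof.* Put $\rho=T/T_1\ge1$ and $p=d-1$, and let

$$J=\min\big\{T,\lceil\tfrac14\log(e\rho)\rceil\big\},\qquad N=\lfloor T/J\rfloor,\qquad\epsilon=\min\Big\{1,\frac{p^2}{16kN}\Big\}.$$

Take $J$ independent copies of the Gaussian instance in dimension $p$ with $\tau=0$, each of length $N$. Let $u_1,\dots,u_J$ be their comparators. In phase $j$, present each example $(x,y)$ of copy $j$ as $(\tilde x,y)$. Use the same comparator $\tilde u$ in all phases, where

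$$\tilde x=\Big(3^jx,\ -\epsilon^{-1/2}\sum_{i<j}3^{j-i}u_i^\top x\Big),\qquad\tilde u=\Big(\sum_{i=1}^J3^{-i}u_i,\ \epsilon^{1/2}\Big).$$

Given the earlier copies, $\tilde x$ is a fixed linear function of $x$. Proposition 6(a) therefore bounds the learner's expected loss below by $1-\epsilon/16$ in every round.

For the comparator, the last coordinate cancels the earlier phases:

$$\tilde u^\top\tilde x=u_j^\top x+\sum_{i>j}3^{j-i}u_i^\top x.$$

The later vectors $u_i$ are independent of one another and of copy $j$. They have mean zero and satisfy $\mathbf Eu_iu_i^\top\preceq\epsilon I/(16p)$. Since $\mathbf E\|x\|^2\le2p$, they add at most $(\epsilon/8)\sum_{i\ge1}9^{-i}=\epsilon/64$ to the comparator's expected loss. The expected regret is thus at least

$$\frac{JN\epsilon}{32}\gtrsim\min\Big\{T,\frac{Jd^2}k\Big\}\gtrsim\min\{T,\Lambda\}.$$

It remains to bound the norms. Since $T\le\rho d^3$, we have $L:=1+(\log T)/d\le4+\log\rho$. Apply the union bound behind (7) to all copies together. With probability at least $1-1/T$, we get $\|\tilde u\|^2\lesssim\epsilon L$, and $\|\tilde x\|^2\lesssim9^JdL^2$ in all rounds. The product of these bounds satisfies

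$$\epsilon d\,9^JL^3\le D^2\,\frac{T_1}N\,9^JL^3\le2D^2\,\frac{J9^JL^3}\rho\lesssim D^2,$$

because $9^J\lesssim\rho^{0.55}$ and $J,L\lesssim\log(e\rho)$. Lemma 9 completes the proof. □

### 4.4 Proof of Theorem 5

**Case 1: $T\le T_1$.** Let

$$p=\big\lceil\min\{(kD^2T)^{1/3},D\sqrt T\}\big\rceil\le d.$$

We apply Corollary 10 in dimension $p$, with $T'=T$, $\tau=0$ and $\epsilon=\min\{1,D^2/p\}$. The choice of $p$ gives

$$D^2T\le\max\{p^3/k,p^2\}=\frac{p^3}{\min\{k,p\}}.$$

This implies condition (a). It also gives $T\le p^3$, so (8) follows from $\epsilon p\le D^2$. By (P1),

$$R^*\gtrsim\min\{T,D^2T/p\}\gtrsim\min\{T,\Phi_1\}.$$

**Case 2: $T_1<T\le T_2$.** We prove a slightly more general statement. For any horizon $T$ and any real $T'$ with $\max\{1,T_1\}\le T'\le\min\{T,T_2\}$,

$$R^*\gtrsim\min\{T',D\sqrt{dT'/k}\}.\tag{9}$$

Take $\epsilon=\min\{1,D\sqrt{d/(kT')}\}$ and $\tau^2=D^2/(\epsilon d^2)$. Then $\epsilon d\le D^2\sqrt{T_1/T'}\le D^2$ and $T'\le d^3$, so (8) holds.

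If $d<10k$, then $T'\le10d^2/k$ and condition (a) holds. If $d\ge10k$, then $k\tau^2/\epsilon=a^2/\epsilon^2\ge T'/T_2$. Since $T'\le T_2$, this gives

$$T_2\log(1+k\tau^2/\epsilon)\ge T'\log2,$$

so condition (b) holds. Corollary 10 proves (9). Taking $T'=T$ settles this case.

**Case 3: $T>\max\{T_1,T_2\}$.** Write $\Phi_3=\Lambda'+\Lambda$ with $\Lambda'=T_2\log(1+a)$. By Lemma 11, it suffices to show that either $\Lambda'\lesssim\Lambda$ or $R^*\gtrsim\min\{T,\Lambda'\}$.

- If $a\le1$ and $T_1>T_2$, then $D^2<k$. Hence $\Lambda'\le T_2a\le d^2/k\le\Lambda$.
- If $a\le1$ and $T_1\le T_2$, then (9) with $T'=T_2$ gives $R^*\gtrsim T_2a\ge\Lambda'$.
- If $a>1$ and $d<10k$, then $T_2\le10d^2/k$ and $T/T_1\ge D^2/k\ge a$. Hence $\Lambda'\le10\Lambda$.
- If $a>1$ and $d\ge10k$, take $\epsilon=1$, $\tau^2=a/k$ and $T'=\min\{T,\Lambda'\}$. Condition (b) of Corollary 10 holds. We have $d+\tau^2d^2\le2D^2/a$ and $T'\le d^3a$. So the left-hand side of (8) is at most $2D^2(4+\log a)^3/a\lesssim D^2$, and $R^*\gtrsim T'$.

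This proves the lower bound. The last assertion follows from Theorem 1. □

## Appendix

### A Proof of Lemma 2

Write $\sigma=\sigma_t$. By (2), $\mathbf E[qq^\top-I\mid X]=(mX-1)\hat v\hat v^\top$. Thus $\mathbf EM=\gamma\hat v\hat v^\top$ with

$$\gamma=\frac\kappa{nd}\,\mathbf E[h(\sigma X)(mX-1)].$$

The bound $h(s)\le n^2s$ gives $\gamma\le\kappa\sigma\mathbf EX^2\le2\kappa\sigma$.

Concavity and monotonicity of $h$ give

$$\min\{1,X\}h(\sigma)\le h(\sigma X)\le\max\{1,X\}h(\sigma).$$

Also $\mathbf E\min\{1,X\}\ge\mathbf E[X-X^2/4]\ge1/2$. Two nondecreasing functions of $X$ have nonnegative covariance, so

$$\mathbf E[h(\sigma X)(mX-1)]\ge(m-1)\mathbf Eh(\sigma X)\ge\frac m4h(\sigma).$$

This proves the lower bound on $\gamma$. It is the step for which $k\ge3$ is essential.

Finally, $\operatorname{tr}(qq^\top-I)^2\le\|q\|^4+d$, and

$$\mathbf E[\|q\|^4\mid X]=(mX)^2+2mX(d-1)+d^2-1\le d^2(X+1)^2.$$

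Using $\mathbf EX^j\le j!$, we conclude that

$$\mathbf E\operatorname{tr}M^2\le\frac{\kappa^2h(\sigma)^2}{n^2}\,\mathbf E[(1+X^2)(X^2+2X+2)]\le\frac{46\kappa^2h(\sigma)^2}{n^2}.\qquad\square$$

### B Proof of Lemma 8

Call a density $\pi$ on $\mathbb R^{d\times r}$ *regular* if it is smooth, positive, bounded by a multiple of the standard Gaussian density, and its score $\Gamma=\nabla\log\pi\in\mathbb R^{d\times r}$ grows at most polynomially. These conditions justify the integrations by parts below.

Let $G\sim\pi$, and define the $d\times d$ matrix $J=\mathbf E[\Gamma\Gamma^\top]$. Integration by parts gives $\mathbf E[G\Gamma^\top]=-rI$, so $J$ is invertible. For any square-integrable random matrix $F$ with $r$ columns, taking a Schur complement gives

$$\mathbf E[F\Gamma^\top]\,J^{-1}\,\mathbf E[\Gamma F^\top]\preceq\mathbf E[FF^\top].\tag{10}$$

The choice $F=G$ yields

$$(J/r)^{-1}\preceq\mathbf E[GG^\top]/r.\tag{11}$$

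A different choice gives a matrix version of Hardy's inequality.

**Lemma 12.** *Let $\pi$ be regular, $r>k+1$, and $B\in\mathbb R^{k\times d}$ fixed. Put $S=I+\tau^2BGG^\top B^\top$ and $U=\mathbf E[S^{-1}]$. Then*
$$\tau^2BJ^{-1}B^\top\preceq\frac{U^{-1}}{(r-k-1)^2}.$$

*Proof.* Let $Y=\tau BG$ and $F=S^{-1}Y$. Then $S=I+YY^\top$ and $FF^\top=S^{-1}-S^{-2}\preceq S^{-1}$. Differentiation gives

$$\frac{\partial F_{ij}}{\partial Y_{lj}}=(S^{-1})_{il}\big(1-(Y^\top S^{-1}Y)_{jj}\big)-F_{ij}F_{lj}.$$

Summing over $j$ produces the $(i,l)$ entry of the symmetric matrix

$$\big(r-\operatorname{tr}(Y^\top S^{-1}Y)\big)S^{-1}-FF^\top\succeq(r-k-1)S^{-1}.$$

Here we used $\operatorname{tr}(Y^\top S^{-1}Y)=\operatorname{tr}(I-S^{-1})\le k$. Let $Q$ be the expectation of the matrix on the left, so that $Q\succeq(r-k-1)U\succ0$.

Integration by parts and the chain rule give $\mathbf E[F\Gamma^\top]=-\tau QB$. By (10),

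$$\tau^2QBJ^{-1}B^\top Q\preceq U\preceq\frac Q{r-k-1}.$$

Multiply on both sides by $Q^{-1}$, and use $Q^{-1}\preceq U^{-1}/(r-k-1)$. □

We now prove Lemma 8. Condition throughout on $\mu$ and all labels, which are independent of $G$ and the noise. Put $z_t=B_t\xi_t$, and let $\mathcal G_t$ be the $\sigma$-field generated by $z_1,\dots,z_t$. Then $B_t$ is $\mathcal G_{t-1}$-measurable. Given $G$ and $\mathcal G_{t-1}$, we have $z_t\sim N(0,S_t)$.

**The posterior score.** The density of $G$ given $\mathcal G_t$ is

$$\pi_t(G)\propto e^{-\|G\|_F^2/2}\prod_{j\le t}(\det S_j)^{-1/2}\exp\big(-\tfrac12z_j^\top S_j^{-1}z_j\big).$$

Its score is $\Gamma_t=-G+\sum_{j\le t}\Delta_j$, where

$$\Delta_j=\tau B_j^\top S_j^{-1/2}(\zeta_j\zeta_j^\top-I)W_j,\qquad\zeta_j=S_j^{-1/2}z_j,\qquad W_j=\tau S_j^{-1/2}B_jG.$$

We have $S_j\succeq I$ and $W_jW_j^\top=I-S_j^{-1}\preceq I$. In particular, $\pi_t$ is regular and $\Gamma_t$ has finite moments.

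Given $G$ and $\mathcal G_{t-1}$, the vector $\zeta_t$ is standard Gaussian, and $\mathbf E(\zeta_t\zeta_t^\top-I)^2=(k+1)I$. Therefore

$$\mathbf E[\Delta_t\mid G,\mathcal G_{t-1}]=0,\qquad\mathbf E[\Delta_t\Delta_t^\top\mid G,\mathcal G_{t-1}]\preceq(k+1)\tau^2B_t^\top S_t^{-1}B_t.\tag{12}$$

**Growth of the potential.** Define

$$J_t=\mathbf E[\Gamma_t\Gamma_t^\top\mid\mathcal G_t],\qquad K_t=J_t+r\,\mathbf E[I+\beta N_t\mid\mathcal G_t],\qquad U_t=\mathbf E[S_t^{-1}\mid\mathcal G_{t-1}].$$

Then $K_0=2rI$. The matrix $\Gamma_{t-1}$ is determined by $G$ and $\mathcal G_{t-1}$, so the cross terms in $\Gamma_t\Gamma_t^\top$ have conditional mean zero. From (12) and $r\beta=(k+1)\tau^2$ we obtain

$$\mathbf E[K_t\mid\mathcal G_{t-1}]\preceq K_{t-1}+2(k+1)\tau^2B_t^\top U_tB_t.$$

Now use concavity of $\log\det$, the inequality $K_{t-1}\succeq J_{t-1}$, and Lemma 12 for $\pi_{t-1}$:

$$\mathbf E\Big[\log\frac{\det K_t}{\det K_{t-1}}\,\Big|\,\mathcal G_{t-1}\Big]\le2(k+1)\tau^2\operatorname{tr}\big(U_tB_tJ_{t-1}^{-1}B_t^\top\big)\le\frac{2k(k+1)}{(r-k-1)^2}.$$

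Summing over $t$ gives

$$\mathbf E\log\det\frac{K_T}{2r}\le\frac{2k(k+1)T}{(r-k-1)^2}.\tag{13}$$

**Extracting $N_T$.** The matrix $K_T/(2r)$ is the average of $J_T/r$ and $\mathbf E[I+\beta N_T\mid\mathcal G_T]$. By concavity,

$$\mathbf E\log\det\frac{K_T}{2r}\ge\frac12\mathbf E\log\det\frac{J_T}r+\frac12\mathbf E\log\det(I+\beta N_T).$$

The first term on the right is nonnegative. Indeed, (11) for $\pi_T$ and Jensen's inequality give

$$\mathbf E\log\det\frac{J_T}r\ge-\mathbf E\log\det\frac{\mathbf E[GG^\top\mid\mathcal G_T]}r\ge-\log\det\frac{\mathbf E[GG^\top]}r=0.$$

Together with (13), this proves the lemma. □

### C Regret against all of $\mathbb R^d$

Let $R^\circ(d,k,D,T)$ be the minimax regret against all linear regressors, over sequences that have a least-squares minimizer of norm at most $D$. Clearly $R^\circ\le R^*$. We claim that

$$R^*(d,k,D,T)\le R^\circ(d,k,2D,2T).\tag{14}$$

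Given a sequence of length $T$ with cumulative loss $\mathcal L(w)$, let $w^\circ$ minimize the differentiable convex function

$$\mathcal L(w)+T\max\{0,\|w\|/D-1\}^2.$$

Since $\mathcal L(0)\le T$, we have $\|w^\circ\|\le2D$. If $\|w^\circ\|\le D$, append $T$ copies of $(0,0)$. Otherwise, append $T$ copies of $(w^\circ/(D\|w^\circ\|),1)$.

In both cases the added loss has the same value and gradient at $w^\circ$ as the penalty. Hence $w^\circ$ is a least-squares minimizer for the extended sequence, and its total loss is at most $\min_{\|w\|\le D}\mathcal L(w)$. The learner's loss on the appended rounds is nonnegative, which proves (14).

Restarting a learner shows that $R^*$ is subadditive in $T$. With (P1), (P3) and (14), this gives, for $D,T\ge2$,

$$R^\circ(d,k,D,T)\ge R^*(d,k,D/2,\lfloor T/2\rfloor)\ge\tfrac1{12}R^*(d,k,D,T).$$

Theorems 1 and 5 therefore also hold in the convention of [14] whenever $D,T\ge2$. □
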